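# The Optimal Trade-off between Exact Gradients and Samples in Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods combine a few exact gradients with many sampled loss functions. Mahdavi, Zhang and Jin (2013) obtained error $O(1/T)$ from $T$ samples and $O(\ln T)$ exact gradients, and the best possible rate was left open. We determine this rate, up to absolute constants, for every number $K$ of exact gradients. For example, it is $T^{-(1-2^{-K})}$ for constant $K$, and $1/(T\ln T)$ for $K=\Theta(\ln T)$. Our lower bounds hold for all randomized algorithms, even though each sample reveals an entire function that may be reused without limit. They also show that recent sample-reuse methods are optimal up to logarithmic factors, and that their advantage disappears when the dimension is exponential in $K$.

## 1 Introduction

Many learning tasks take the form
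$$\min_{w\in\Omega}F(w),\qquad F(w)=\mathbb E_{f\sim\mathcal P}[f(w)],$$
where $f$ is the smooth convex loss of one example and $\mathcal P$ describes a very large data set. An algorithm has two sources of information. It can draw an example, which is cheap, or compute $\nabla F$, which takes a pass over all the data.

Mahdavi, Zhang and Jin (2013) called this setting *mixed optimization*. They showed that $O(\ln T)$ exact gradients improve the error achievable with $T$ samples from $O(1/\sqrt T)$ to $O(1/T)$. Whether that rate is optimal was posed as an open problem (Mahdavi, 2014, Section 7.5). Faster algorithms have appeared since, but the usual lower bounds for finite sums cannot match them here, because those bounds assume that a component is only probed at chosen points.

This paper answers the general form of the question: *what is the smallest error achievable with $K$ exact gradients and $T$ samples?* Write $\mathcal E(K,T)$ for the minimax error over $L$-smooth convex losses on a ball of radius $D$, in arbitrary dimension.

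**Theorem 1.** *For all $K\ge1$ and $T\ge4$,*
$$\mathcal E(K,T)=\Theta\!\left(\frac{LD^2}{\psi(K,T)}\right),\qquad \psi(K,T)=K^2+T^{1-2^{-K}}\max\{1,\;K-\log_2\log_2T\}.$$

Table 1 lists three regimes. In particular, the rate $1/T$ is achievable if and only if $K\ge\log_2\log_2T-O(1)$.

| Exact gradients | Previous lower bound | **This work (tight)** |
|---|---|---|
| $K$ constant | $1/T$ | $1/T^{1-2^{-K}}$ |
| $K=\Theta(\ln T)$ | $1/(T\ln^2T)$ | $1/(T\ln T)$ |
| $K\ge2\log_2\log_2T$ | $1/(K^2T)$ | $1/(K^2+KT)$ |

*Table 1: Minimax error in units of $LD^2$.*

The upper bound needs only small changes to known accelerated methods. Our main contribution is the lower bound, which combines two constructions. The first uses directions that have large curvature but are missed by every sample. These are exponentially rare, yet they slow down every algorithm. The second is a chain of random matrices hidden in sampling noise, in which each link costs one exact gradient to cross.

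Section 2 defines the model and reviews earlier results. Section 3 proves the upper bound, and Sections 4 and 5 give the two constructions. Three lemmas are proved in Section 6.

## 2 Preliminary and Related Work

Let $\Omega\subset\mathbb R^d$ be the Euclidean ball of radius $D$ around the origin. An *instance* is a distribution $\mathcal P$ over convex $L$-smooth functions on $\mathbb R^d$, with $f(0)$ and $\nabla f(0)$ integrable. Every such function satisfies (Nesterov, 2004, Theorem 2.1.5)
$$\|\nabla f(w)-\nabla f(y)\|^2\le2L\big(f(w)-f(y)-\langle\nabla f(y),w-y\rangle\big).\tag{1}$$

A *$(K,T)$-algorithm* evaluates $\nabla F$ at no more than $K$ adaptively chosen points of $\mathbb R^d$. It also receives at most $T$ independent functions from $\mathcal P$, each in full. It may be randomized, and its computation is unrestricted. It outputs $\hat w\in\Omega$, and its error is $\mathbb E[F(\hat w)]-F(w^*)$, where $w^*$ minimizes $F$ over $\Omega$.

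The quantity $\mathcal E(K,T)$ is the supremum over $d$ of the minimax error in dimension $d$. By rescaling, it is proportional to $LD^2$. In lower bounds we may assume that all samples are drawn at the start. We do not optimize constants.

### 2.1 Example Application: A Server with a Local Sample

Suppose that the data are spread over many devices and a server holds $T$ random examples. In each round, the server broadcasts a point and receives the aggregated gradient. Between rounds it can compute anything from its own examples. This is the setting of statistical preconditioning (Shamir et al., 2014; Hendrikx et al., 2020), and $K$ counts communication rounds.

Theorem 1 gives the dimension-free value of the local sample. For instance, once $K\ge T$, the sample improves on Nesterov's method by at most a constant factor in the worst case.

### 2.2 Detailed Comparisons

**Methods with fresh samples.** Variance-reduced gradients are due to Johnson and Zhang (2013) and Mahdavi et al. (2013). Allen-Zhu (2017) accelerated them by pulling the query point toward the last point where an exact gradient was computed. Zhou et al. (2018) simplified this scheme. Song et al. (2020) found a weight recursion that reaches error $1/n$ on a sum of $n$ functions in $O(\ln\ln n)$ passes. Section 3 combines these ideas with unequal epoch lengths.

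**Methods that reuse samples.** Suppose that $F$ is $(L/\kappa)$-strongly convex. For quadratic losses, about $\sqrt{1+\kappa/T}$ exact gradients suffice, up to logarithmic factors, if the sample Hessian is used as a preconditioner (Hendrikx et al., 2020). Jin et al. (2025) obtained this trade-off for general smooth convex finite sums by reusing samples across subproblems. Thus $K^2T\approx\kappa$ suffices with reuse, compared with $KT\approx\kappa$ for fresh samples. Section 4 shows that the first trade-off is nearly optimal, and that the second is optimal among dimension-free guarantees when $K\le T$.

**Lower bounds.** Woodworth and Srebro (2016) bound the number of gradient or proximal evaluations needed for a sum of $n$ functions. Taking $n\approx T/K$ gives error of order $1/(KT)$ when each stochastic call is one such evaluation. This argument does not apply to our model, where the $T$ samples would reveal nearly all of those components.

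The best previous bound we know for our model is of order $LD^2/(K^2T)$. It follows by placing a worst-case function for gradient methods in a component of probability $1/T$. Arjevani and Shamir (2015) and Lee et al. (2017) prove related bounds on communication rounds for restricted classes of algorithms.

### 2.3 Randomly Rotated Quadratics

Both constructions use the fact that queries to a randomly rotated matrix stay in a Krylov space, apart from a few random directions. This idea appears in Simchowitz et al. (2018) and Chewi et al. (2023). We need a version with several blocks.

Split the coordinates of $\mathbb R^d$ into blocks. Let $U$ be block diagonal, with independent Haar-distributed orthogonal blocks. Fix a vector $b$ and a finite set $\mathcal A$ of matrices. A *word of length $\ell$* is a product of $\ell$ members of $\mathcal A$ and any number of block projections.

**Lemma 1.** *A learner whose randomness is independent of $U$ plays $K$ rounds. In each round it submits $q$ vectors at once. It receives $U^\top b$, together with $U^\top AUx$ for every $A\in\mathcal A$ and every submitted $x$. Finally it outputs $\hat w$. Then, on an enlarged probability space, there are independent standard Gaussian vectors $z_1,\dots,z_{qK+1}$ such that $U\hat w\in\mathcal S+\mathcal Z$, where*
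$$\mathcal S=\operatorname{span}\{Wb:\text{length}(W)\le K-1\},\qquad \mathcal Z=\operatorname{span}\{Wz_i:\text{length}(W)\le K,\ i\le qK+1\}.$$

## 3 An Optimal Algorithm

The algorithm has $K$ epochs, and epoch $k$ uses one exact gradient and $m_k\ge1$ fresh samples. Define
$$B_0=0,\qquad B_1=\sqrt{m_1},\qquad B_k=B_{k-1}+\sqrt{m_kB_{k-1}}\quad(k\ge2).$$

> **Algorithm 1.** Set $w_0=z=0$. For $k=1,\dots,K$:
>
> 1. Compute $\nabla F(w_{k-1})$. Set $\theta=1-B_{k-1}/B_k$ and $\eta=(B_k-B_{k-1})/(2Lm_k)$.
> 2. Repeat $m_k$ times:
>    - Set $y=(1-\theta)w_{k-1}+\theta z$ and draw $f\sim\mathcal P$.
>    - Set $g=\nabla f(y)-\nabla f(w_{k-1})+\nabla F(w_{k-1})$.
>    - Replace $z$ by the projection of $z-\eta g$ onto $\Omega$, and record $(1-\theta)w_{k-1}+\theta z$.
> 3. Let $w_k$ be the average of the points recorded in this epoch.
>
> Output $w_K$.

**Theorem 2.** *Let $K\le T/2$ and $R=\min\{K,\lfloor\log_2\log_2T\rfloor\}$. Set*
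$$m_k=\lceil2^{k-R-3}T\rceil\quad(k\le R),\qquad m_k=\Big\lceil\frac{T}{4(K-R)}\Big\rceil\quad(k>R).$$
*Then Algorithm 1 uses at most $T$ samples and has error $O(LD^2/\psi(K,T))$.*

If $K>T/2$, then $\psi\le3K^2$, and Nesterov's method achieves $O(LD^2/K^2)$ without samples. So Theorem 2 gives the upper bound in Theorem 1. It follows from the next lemma.

**Lemma 2.** *Algorithm 1 has error at most $3LD^2/(2B_K)$.*

*Proof of Theorem 2.* The number of samples is at most $T/4+T/4+K\le T$. Unrolling $B_k\ge\sqrt{m_kB_{k-1}}$ gives
$$\log_2B_R\ge\sum_{k=1}^R2^{k-R-1}\log_2m_k\ge(1-2^{-R})\log_2T-\sum_{i\ge0}\frac{i+3}{2^{i+1}}.$$
Hence $B_R\ge T^{1-2^{-R}}/16$.

Suppose that $q=K-R\ge1$. Then $T^{2^{-R}}\le4$, so $B_R\ge T/64$. By induction, $B_{R+i}\ge(i+1)^2T/(64q)$, because the next increment is at least $(i+1)T/(16q)\ge(2i+3)T/(64q)$. Thus $B_K\ge(q+1)T/64$.

Whether or not $K=R$, we have shown that $B_K$ is at least a constant times the second term of $\psi$. For $K\le T/2$, that term dominates $K^2$ up to a constant. ∎

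## 4 A Lower Bound from Unseen Directions

Our first lower bound holds even when all the losses are quadratics with a common minimizer.

**Theorem 3.** *Let $1\le s\le K$ be an integer, let $d\ge300K^3e^s$, and put $\kappa=25K^2(s+T)/s$. Every $(K,T)$-algorithm in dimension $d$ has error at least $LD^2/(16\kappa)$ on some instance for which $F$ is $(L/\kappa)$-strongly convex.*

Taking $s$ as large as the dimension allows gives the following.

**Corollary 1.** *We have $\mathcal E(K,T)\ge LD^2/(400K(K+T))$. Moreover, let $d\ge900K^3$ and $s=\min\{K,\lfloor\ln(d/(300K^3))\rfloor\}$. For any $\kappa\ge1$, guaranteeing error below $LD^2/(16\kappa)$ on all $(L/\kappa)$-strongly convex instances in dimension $d$ requires*
$$K^2(1+T/s)>\kappa/25.$$

In the hard instance, a direction of curvature $\mu$ appears in each sample with probability $\mu$. It is therefore missed with probability $(1-\mu)^T$. On the missed directions, the algorithm is essentially a polynomial method. The next lemma shows that enough mass survives to defeat every polynomial of low degree.

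**Lemma 3.** *Let $1\le s\le k$ be integers and $\kappa=25k^2(s+T)/s$. There are a matrix $\Lambda=\operatorname{diag}(\mu_i)$ of size at most $300k^3e^s$ and a vector $a$ such that*
$$\|a\|\le1,\qquad\|\Lambda a\|\le1/T,\qquad 1/\kappa\le\mu_i<1,$$
*and the $\mu_i$ take at most $3k$ distinct values. If each index $i$ joins a set $I$ independently with probability $(1-\mu_i)^T$, then with probability at least $7/8$:*

*(i) every polynomial $P$ of degree at most $k$ with $P(0)=1$ satisfies $\sum_{i\in I}a_i^2\mu_iP(\mu_i)^2\ge1/(2\kappa)$;*

*(ii) each distinct value of $\mu_i$ occurs at least $48k^2$ times in $I$.*

*Proof of Theorem 3.* Let $L=D=1$, and take $\Lambda$ and $a$ from Lemma 3 with $k=K$. We may assume that $d$ is the size of $\Lambda$, since extra coordinates can carry the known term $\frac14\|\cdot\|^2$. Draw a Haar orthogonal matrix $U$, and let
$$f(w)=\frac12\sum_i\beta_i\big((Uw)_i-a_i\big)^2,\qquad\beta_i\sim\text{Bernoulli}(\mu_i)\text{ independently}.$$
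Then $F(w)=\frac12\sum_i\mu_i((Uw)_i-a_i)^2$, and its minimum over $\Omega$ is zero.

Let $I$ be the set of indices with $\beta_i=0$ in all $T$ samples. Condition on the Bernoulli variables, and suppose that (i) and (ii) hold. Reveal the rows of $U$ outside $I$. This determines all samples and the corresponding part of every gradient. The remaining rows form a uniformly random isometry from a known subspace onto $\mathbb R^I$.

Apply Lemma 1 on $\mathbb R^I$ with one block, $q=1$, $\mathcal A=\{\Lambda\}$ and $b=\Lambda a$. On these coordinates,
$$a-U\hat w\in P(\Lambda)a+\mathcal Z$$
for some polynomial $P$ of degree at most $K$ with $P(0)=1$.

Within each eigenspace, the component of $\mathcal Z$ lies in the span of $K+1$ independent Gaussian vectors. By (ii), this span captures an expected fraction of at most $(K+1)/(48K^2)$ of the squared norm of $a$ in that eigenspace. By Markov's inequality and a union bound, all these fractions are at most $1/2$, except with probability $6K(K+1)/(48K^2)\le1/4$.

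Project away from these spans in each eigenspace and use (i). This gives
$$F(\hat w)\ge\frac14\sum_{i\in I}a_i^2\mu_iP(\mu_i)^2\ge\frac1{8\kappa}$$
with overall probability at least $1/2$. Hence some fixed $U$ gives error at least $1/(16\kappa)$. ∎

## 5 A Lower Bound for Every Budget

Corollary 1 is tight for $K\ge2\log_2\log_2T$. To cover smaller $K$, we show that about $\log_2\log_2T$ exact gradients are needed before acceleration can begin.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that $\mathcal E(K,T)\ge c_0LD^2/\psi(K,T)$ for all $K\ge1$ and $T\ge4$.*

Below, $\gtrsim$ hides positive absolute constants.

**Lemma 4.** *Let $1\le R\le K$ and $k=K-R+1$. Let $x\ge2^7$ be a power of two with $(2^{35}x)^{2^R}\le T$. Then*
$$\mathcal E(K,T)\gtrsim\frac{LD^2}{k(k+T)}.$$
*If $R=K$, then also $\mathcal E(K,T)\gtrsim LD^2x/T$.*

*Proof of Theorem 4.* Let $R_*=\lfloor\log_2\log_2T\rfloor$. If $R_*\le6$, then $T$ is bounded by a constant and Corollary 1 suffices. Otherwise put $R=\min\{K,R_*-6\}$, so that $T^{2^{-R}}\ge2^{64}$. Let $x$ be the largest power of two not exceeding $2^{-35}T^{2^{-R}}$.

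If $K\le R_*-6$, the second bound of Lemma 4 is of order $LD^2/T^{1-2^{-K}}$, as required. If $K>R_*-6$, then $T^{2^{-K}}\le2^{64}$ and $k=O(\max\{1,K-\log_2\log_2T\})$. Hence $k(k+T)=O(\psi)$, and the first bound applies. ∎

*Proof of Lemma 4.* We construct a random instance with $L=22$ and $D=1$. Its dimension is proportional to an integer $m$. The notation $o(1)$ refers to $m\to\infty$ with everything else fixed, and is uniform over algorithms.

**Step 1: Parameters.** For $0\le j\le R$, put $\epsilon_j=2^{j-R-7}$, so that $\sum_j\epsilon_j\le1/64$. Define $x_R=x$ and $x_{j-1}=8x_j^2/\epsilon_j^4$. Then
$$2^{-R}\log_2x_0\le\log_2x+\sum_{i\ge0}\frac{31+4i}{2^{i+1}}=\log_2x+35,$$
so every $x_j$ is at most $T$. Put $\lambda_j=x_j/T$ and $r_j=2^{j-R-1}$. For $1\le j\le R$, put
$$p_j=\epsilon_{j-1}\lambda_{j-1},\qquad\gamma_j=\frac{\lambda_j}{p_j}=\frac{\epsilon_j^3}{4x_j},\qquad\delta_j=2\gamma_j,\qquad n_j=\frac{Tp_j}{\epsilon_j}.$$
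Both $n_j$ and $1/\gamma_j$ are integers. Finally, put $p_0=p_{R+1}=1/(10T)$. These choices give
$$n_j\delta_j^2=\epsilon_j^2\quad(1\le j\le R),\qquad p_{j+1}\le\epsilon_j\lambda_j\quad(0\le j\le R).\tag{2}$$
Take $\Lambda$, $a$ and $\kappa=25k(k+T)$ from Lemma 3 with $s=k$. Let $c=T\Lambda a$, so that $\|c\|\le1$.

**Step 2: The instance.** The variable $w=(w_0,\dots,w_{R+1})$ has $R+2$ *levels*. For $j\le R$, level $j$ has dimension $d_j$, where $d_0=m$ and $d_j=d_{j-1}/\gamma_j$. The last level consists of one copy of $\mathbb R^{d_R}$ for each index $i$ of $\Lambda$.

Draw the following independently:

- a uniform unit vector $v\in\mathbb R^m$;
- matrices $M_j\in\mathbb R^{d_j\times d_{j-1}}$ with independent $N(0,\delta_j^2/d_j)$ entries, for $1\le j\le R$;
- a Haar orthogonal matrix $U_j$ on each level.

Write $U_{R+1}w_{R+1}=(t_i)_i$ with $t_i\in\mathbb R^{d_R}$.

A sample uses independent switches $\beta_j\sim\text{Bernoulli}(p_j)$ and $\beta_i'\sim\text{Bernoulli}(\mu_i)$. It also uses noise matrices $\Xi_j\in\mathbb R^{d_j\times d_{j-1}}$ with independent $N(0,1/d_j)$ entries. Let $\Xi_j'=\Xi_j\mathbf 1\{\|\Xi_j\|\le2\}$. By rotation invariance, $\mathbb E\Xi_j'=0$ and $\mathbb E[\Xi_j'\Xi_j'^\top]=\gamma_j'\mathrm{Id}$ for some $\gamma_j'\in[0,\gamma_j]$. The sample is
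$$\begin{aligned}f(w)={}&\frac{\lambda_0}2\|w_0\|^2-\frac{\beta_0}{p_0}\lambda_0r_0\langle v,w_0\rangle\\
&+\sum_{j=1}^R\frac{\beta_j}2\Big(\|w_{j-1}-(M_j+\Xi_j')^\top w_j\|^2+(\gamma_j-\gamma_j')\|w_j\|^2\Big)\\
&+\frac{\beta_{R+1}}2\Big\|U_Rw_R-\sum_ic_it_i\Big\|^2+\frac12\sum_i\beta_i'\|t_i\|^2.\end{aligned}$$
This function is convex. If all $\|M_j\|\le1$, its quadratic part is at most $10.5\|w\|^2$, so it is $21$-smooth. Its mean is
$$\begin{aligned}F(w)={}&\sum_{j=0}^R\frac{\lambda_j}2\|w_j\|^2-\lambda_0r_0\langle v,w_0\rangle+\sum_{j=1}^R\frac{p_j}2\|w_{j-1}-M_j^\top w_j\|^2\\
&+\frac{p_{R+1}}2\Big\|U_Rw_R-\sum_ic_it_i\Big\|^2+\frac12\sum_i\mu_i\|t_i\|^2.\end{aligned}\tag{3}$$

**Step 3: What the samples reveal.** Let $I$ be the set of indices with $\beta_i'=0$ in every sample. Consider the following conditions on the switches:

- $\beta_0=\beta_{R+1}=0$ in every sample;
- $\beta_j=1$ in at most $n_j$ samples, for each $1\le j\le R$;
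- $I$ satisfies Lemma 3(i).

By Markov's inequality and a union bound, they all hold with probability at least $1-\frac15-\frac1{64}-\frac18>0.6$. Condition on such switches and reveal them.

Give the algorithm $n_j$ noisy copies $M_j+\Xi_j$ of each $M_j$, including those behind its samples. For each $i\notin I$, give it the preimage under $U_{R+1}$ of the $i$-th copy of $\mathbb R^{d_R}$, as a subspace without a basis. This information determines the samples unless a noise matrix was truncated, which has probability $o(1)$. We may therefore run the algorithm on this information.

Let $\hat M_j$ be the conditional mean of $M_j$ given its noisy copies, and let $\tilde E_j=(M_j-\hat M_j)/\delta_j$. By Gaussian conditioning and (2), $\tilde E_j$ is independent of the copies. Its entries are independent centered Gaussians of variance $1/((1+\epsilon_j^2)d_j)$. The entries of $\hat M_j/\delta_j$ are independent centered Gaussians of variance at most $\epsilon_j^2/d_j$.

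For $N\ge n$, the singular values of an $N\times n$ standard Gaussian matrix lie within $\sqrt n+\tau$ of $\sqrt N$, except with probability $2e^{-\tau^2/2}$ (Davidson and Szarek, 2001). This justifies the claim about truncation. Since $\sqrt{\gamma_j}\le\epsilon_j/4$, it also shows that, with probability $1-o(1)$,
$$\text{all singular values of }\tilde E_j\text{ lie in }[1-\epsilon_j,1+\epsilon_j],\qquad\|\hat M_j\|\le2\epsilon_j\delta_j\tag{4}$$
for every $j$. On this event $\|M_j\|\le2\delta_j\le1$, so the instance is valid.

**Step 4: The minimizer.** Assume (4), and let $w^*$ be the unconstrained minimizer of (3). We show that $w_R^*/r_R$ is close to $u=\tilde E_R\cdots\tilde E_1v$.

Take the terms of (3) that involve a level above $j$, and minimize their sum over those levels. The result is a quadratic form $\frac12w_j^\top S_jw_j$. Setting the higher levels to zero shows that $0\preceq S_j\preceq p_{j+1}\mathrm{Id}$. The optimality conditions are
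$$(\lambda_0\mathrm{Id}+S_0)w_0^*=\lambda_0r_0v,\qquad(\lambda_j\mathrm{Id}+p_jM_jM_j^\top+S_j)w_j^*=p_jM_jw_{j-1}^*.$$
Put $\xi_j=w_j^*/r_j$. Since $p_j\delta_j/\lambda_j=2=r_j/r_{j-1}$, these conditions become
$$\xi_0=(\mathrm{Id}+\Delta_0)^{-1}v,\qquad\xi_j=(\mathrm{Id}+\Delta_j)^{-1}(\tilde E_j+\hat M_j/\delta_j)\,\xi_{j-1}.$$
Here $0\preceq\Delta_j\preceq2\epsilon_j\mathrm{Id}$, by (2) and the bound $p_j\|M_j\|^2/\lambda_j\le16\gamma_j\le\epsilon_j$.

Set $\tilde E_0=\mathrm{Id}$. The $j$-th factor in this recursion differs from $\tilde E_j$ by at most $5\epsilon_j$ in norm. Because $\prod_j(1+6\epsilon_j)\le e^{6/64}<1.1$, expanding the product gives
$$\|\xi_j\|\le1.1,\qquad\|\xi_R-u\|\le0.1.\tag{5}$$
Also $\|u\|\ge\prod_j(1-\epsilon_j)\ge0.98$.

On the last level, put $y=U_Rw_R^*-\sum_ic_it_i^*$. Optimality gives $\mu_it_i^*=p_{R+1}c_iy$, and hence
$$t_i^*=\frac{a_i}{10}\,y,\qquad y=\frac{U_Rw_R^*}{1+\langle c,a\rangle/10},\qquad0\le\langle c,a\rangle\le1.\tag{6}$$
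Thus $\|w^*\|^2\le1.21/3+0.01<1$, so $w^*\in\Omega$. Dropping positive semidefinite terms from the Hessian of (3), we obtain
$$F(\hat w)-F(w^*)\ge\frac{\lambda_R}2\|\hat w_R-w_R^*\|^2+\frac12\sum_{i\in I}\mu_i\|\hat t_i-t_i^*\|^2.\tag{7}$$

**Step 5: What the exact gradients reveal.** Condition on the information given in Step 3. After a known change of basis in the last level, $U_{R+1}$ is block diagonal with independent Haar blocks. There is one block for each $i\notin I$, and one block for all of $I$. Treat each earlier level as a block, and let $U=\operatorname{diag}(U_0,\dots,U_{R+1})$.

Put $E_j=U_j\tilde E_jU_{j-1}^\top$ and $b=U_0v$. By rotation invariance, $U$, $b$ and the $E_j$ are independent, and $b$ is uniform on the unit sphere of level $0$.

Let $C$ map a vector $h$ in level $R$ to $(c_ih)_i$ in the last level. Let $\bar\Lambda$ map $(t_i)_i$ to $(\mu_it_i)_i$. Extend all matrices by zero to the whole space, and set
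$$\mathcal A=\{E_j,\ E_j^\top,\ E_jE_j^\top:1\le j\le R\}\cup\{C,\ C^\top,\ CC^\top,\ \bar\Lambda\}.$$
One round of Lemma 1 with $q=2$ determines $\nabla F(w)$. The learner submits $w$ and the vector whose level $j-1$ is $\hat M_j^\top w_j$ for $1\le j\le R$. The second vector supplies the term $\tilde E_j\hat M_j^\top w_j$ in the expansion of $M_jM_j^\top w_j$. Applying Lemma 1 conditionally on $(b,\mathcal A)$ gives $U\hat w\in\mathcal S+\mathcal Z$, with Gaussian vectors independent of $(b,\mathcal A)$.

Let $\mathcal Z'\subset\mathbb R^{d_R}$ be spanned by the level-$R$ components of vectors in $\mathcal Z$, and by all the pieces $t_i$ of their last-level components. The number of distinct words of length at most $K$ is bounded independently of $m$, and therefore so is $\dim\mathcal Z'$. Let $\Pi$ be the projection onto $\mathcal Z'$. Given $\mathcal A$ and the Gaussian vectors, $b$ is still uniform. Since $U_Ru=E_R\cdots E_1b$,
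$$\mathbb E_b\|\Pi U_Ru\|^2\le\frac{\dim\mathcal Z'}m\,\|E_R\cdots E_1\|^2,$$
which is $o(1)$ on the event (4). Together with (5), $\|u\|\ge0.98$ and $r_R=1/2$, this shows that with probability $1-o(1)$,
$$\operatorname{dist}(U_Rw_R^*,\mathcal Z')\ge0.4.\tag{8}$$

**Step 6: The two bounds.** Each member of $\mathcal A$ raises the level by at most one. If $R=K$, then $\mathcal S$ has no component in level $R$, so $U_R\hat w_R\in\mathcal Z'$. By (7) and (8), the suboptimality is at least $0.08\,x/T$.

For general $R$, consider a word $W$ of length at most $K-1$ for which $Wb$ is nonzero on the block $I$. Immediately after the last application of $C$ or $CC^\top$, the vector has the form $(c_ih)_i$. At least $R+1$ members of $\mathcal A$ have been applied by then, and only $\bar\Lambda$ and projections can follow. Hence there are vectors $h_0,\dots,h_{k-1}$ such that
$$\hat t_i\in c_i\sum_{\ell<k}\mu_i^\ell h_\ell+\mathcal Z'\qquad\text{for all }i\in I.$$
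By (6) and (8), some unit vector $e\perp\mathcal Z'$ has $\langle e,y\rangle\ge1/3$. Since $c_i=T\mu_ia_i$,
$$\langle e,t_i^*-\hat t_i\rangle=\frac{\langle e,y\rangle}{10}\,a_iP(\mu_i)\qquad(i\in I)$$
for a polynomial $P$ of degree at most $k$ with $P(0)=1$. By (7) and Lemma 3(i), the suboptimality is at least $1/(3600\kappa)$.

For large $m$, with probability at least $1/2$ the instance is valid and the applicable bounds hold. Averaging over the instance gives a fixed valid instance for each bound. ∎

**Remark (finite sums).** Both lower bounds hold, up to constants, for uniform distributions on sufficiently many components. In both constructions $F$ is a quadratic whose Hessian lies strictly between $0$ and $L\cdot\mathrm{Id}$. Draw $n$ components from the hard distribution, and let $F_n$ be their average. Add $n'=\lceil\tau n\rceil$ copies of $F+(n/n')(F-F_n)$, and shuffle.

The new average is exactly $F$. For fixed $\tau>0$, the added function is convex and $L$-smooth with probability tending to one as $n\to\infty$. Moreover, $T$ draws from this random list are within total variation distance $Tn'/n+T^2/n$ of independent draws from $\mathcal P$. It remains to take $\tau$ small and $n$ large.

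## 6 Omitted Proofs

***Proof of Lemma 1.*** We expose $U$ gradually. We maintain subspaces $X$ and $Y=UX$, both invariant under the block projections, such that $U$ is known on $X$. They grow by exposing either the image or the preimage of a vector in one block, chosen from the information exposed so far. By invariance of Haar measure, the conditional law of $U$ on $X^\perp$ remains uniform over block-preserving isometries onto $Y^\perp$.

When $x$ is submitted, expose the images of the block components of its projection onto $X^\perp$. The nonzero images have independent uniform directions in the corresponding blocks of $Y^\perp$. Using extra randomness, we can therefore build a standard Gaussian vector $z$, independent of the past, whose projections onto those blocks have the same directions. The enlarged $Y$ contains $Ux$. It lies in the span of the old $Y$ and the block components of $z$.

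After treating all $q$ vectors of a round, add to $Y$ the block components of $b$ and of every $AUx$, and expose their preimages. This determines the answers. By induction, after round $k$ the space $Y$ lies in the span of words of length at most $k-1$ applied to $b$, and words of length at most $k$ applied to the Gaussian vectors. Finally, treat $\hat w$ as one more submitted vector. ∎

***Proof of Lemma 2.*** Consider one step of epoch $k$. Write $\bar w=w_{k-1}$, let $z^+$ be the updated point, and let $y^+=y+\theta(z^+-z)$ be the recorded point. The parameters satisfy $2L\theta\eta\le1$, and $2L\theta\eta=1-\theta$ when $k\ge2$.

Put $\Phi=\|z-w^*\|^2-\|z^+-w^*\|^2$. The projection step gives
$$2\eta\langle g,z^+-w^*\rangle\le\Phi-\|z^+-z\|^2.$$
Combine this with smoothness, the bound $L\theta^2/2\le\theta/(4\eta)$, and Young's inequality:
$$F(y^+)\le F(y)+\theta\langle g,w^*-z\rangle+\theta\eta\|g-\nabla F(y)\|^2+\frac\theta{2\eta}\Phi.$$
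Let $V=F(\bar w)-F(y)-\langle\nabla F(y),\bar w-y\rangle$. We have $\mathbb Eg=\nabla F(y)$ and $\theta(w^*-z)=\theta(w^*-y)+(1-\theta)(\bar w-y)$. So convexity gives, conditionally on the past,
$$\mathbb EF(y^+)-F(w^*)\le(1-\theta)\big(F(\bar w)-F(w^*)-V\big)+\theta\eta\,\mathbb E\|g-\nabla F(y)\|^2+\frac\theta{2\eta}\mathbb E\Phi.$$

The variance of $g$ is at most $\mathbb E\|\nabla f(y)-\nabla f(\bar w)\|^2$. For $k\ge2$, this is at most $2LV$ by (1), so the variance term is cancelled by $-(1-\theta)V$. For $k=1$, it is at most $L^2D^2$.

Average over the epoch, use convexity, and multiply by $B_k$. With $z_k$ denoting the value of $z$ after epoch $k$, the potential
$$B_k\,\mathbb E[F(w_k)-F(w^*)]+L\,\mathbb E\|z_k-w^*\|^2$$
increases by at most $B_1\eta L^2D^2=LD^2/2$ in the first epoch and never increases afterwards. Its initial value is at most $LD^2$. ∎

***Proof of Lemma 3.*** Put $\rho=s/(s+T)$, $N=k+s$ and $n=2N+1$. Then $N+1\le3k$ and $\rho/n^2\ge1/\kappa$.

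We start from the classical Chebyshev construction (see Nemirovsky, 1992). For $0\le j\le N$, let
$$\sigma_j=\sin\frac{(2j+1)\pi}{2n},\qquad\nu_j=\rho\sigma_j^2\in[\rho/n^2,\rho].$$
Lagrange interpolation gives $Q(0)=\sum_j\ell_jQ(\nu_j)$ for every polynomial $Q$ of degree at most $N$, where $\ell_j$ has sign $(-1)^j$.

The function $\sin(n\varphi)/(n\sin\varphi)$ is a polynomial of degree $N$ in $\rho\sin^2\varphi$. This polynomial equals $1$ at zero and $(-1)^j/(n\sigma_j)$ at $\nu_j$. Hence the numbers $\omega_j=|\ell_j|/(n\sigma_j)$ sum to one. Whenever $\deg Q\le N$ and $Q(0)=1$, we have $1\le n\sum_j\omega_j\sigma_j|Q(\nu_j)|$. Cauchy–Schwarz then gives
$$\sum_j\omega_j\nu_jQ(\nu_j)^2\ge\rho/n^2\ge1/\kappa.\tag{9}$$

Next we account for the samples. Set $\alpha_j=\omega_j(1-\nu_j/\rho)^s$. For $0\le\nu\le\rho$, Bernoulli's inequality gives
$$(1-\nu)^T\ge(1-\nu)^{s/\rho}\ge(1-\nu/\rho)^s.$$
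Applying (9) to $Q(\nu)=P(\nu)(1-\nu/\rho)^s$ therefore yields
$$\sum_j\alpha_j(1-\nu_j)^T\nu_jP(\nu_j)^2\ge1/\kappa\tag{10}$$
for every $P$ of degree at most $k$ with $P(0)=1$.

Let $\Lambda$ contain $h=\lceil96k^2e^s\rceil$ copies of each $\nu_j$, and give the corresponding entries of $a$ the value $\sqrt{\alpha_j/h}$. The size of $\Lambda$ is at most $300k^3e^s$, and $\|a\|\le1$. Moreover,
$$\|\Lambda a\|^2=\sum_j\alpha_j\nu_j^2\le\max_{\nu\ge0}\nu^2e^{-(s+T)\nu}\le1/T^2.$$

The number of copies of $\nu_j$ in $I$ is binomial with mean $h(1-\nu_j)^T$. This mean is at least $96k^2$, because $(1-\rho)^T\ge e^{-s}$. By Chebyshev's inequality, all these numbers are at least half their means, except with probability $3k\cdot4/(96k^2)\le1/8$. On that event (ii) holds, and (10) gives (i). ∎

## 7 Conclusion and Open Problems

We have determined the dimension-free error of mixed optimization for every pair of budgets. An algorithm that uses each sample for two gradient evaluations and then discards it is optimal up to constants. Reusing samples can help only when the dimension is subexponential in the number of exact gradients.

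Two questions remain. The first is the exact power of $\ln d$ needed for non-quadratic losses in moderate dimension, where Corollary 1 shows that one factor is necessary. The second is the optimal trade-off for generalized linear losses. Their Hessians have rank one, while our hard instances use components of high rank.
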